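# Sharp Limits of Certified Robustness for Graph Classification under Topological Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness certificates for graph classification restrict the attacker by a global budget of edge flips and by a local budget at each node. We determine how large these budgets can be before nothing is left to certify. The result covers all permutation-invariant classifiers on random graphs, and on block models with polynomially large blocks. With $n$ nodes and expected degree at most $d$, a local budget of $O(1+\sqrt{d/\log n})$ and a global budget of $O(\sqrt{nd})$ reduce the robust accuracy essentially to that of a constant prediction. When $d=o(\log n)$, **one flip per node suffices**: every graph property of non-negligible probability can be reached from almost every graph by flipping a matching. Both budgets are optimal up to constants, and a graph convolution network with one hidden layer attains the local limit. The main tool is an adaptive edge exposure that extracts a logarithmic gain from symmetry even in sparse graphs, where ordinary hypercontractivity loses it.

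## 1 Introduction

Graph classifiers can be misled by adding or removing a few edges. Jin, Shi, Peruri and Zhang [1] constructed certificates against such attacks for graph convolution networks (GCNs). Their attacker may flip $\delta_g$ undirected edges in total, but only $\delta_l$ at any one node. The local budget is a severe restriction. When $\delta_l=1$, the flipped edges must form a matching.

A graph may remain uncertified because the relaxation is loose, because the model is poorly trained, or because no robust classifier exists. Better algorithms address the first two causes. The third sets the limit for all of them, and it raises the question studied here: *how much robustness can a local budget buy?*

We answer this question up to constant factors for graphs with independent edges and categorical features. The critical local budget is $\sqrt{d/\log n}$ and the critical global budget is $\sqrt{nd}$. Well below either value, some nearly balanced task can be classified and certified almost perfectly. Well above both, no invariant classifier does noticeably better than the majority label, however the labels are assigned. In graphs of sublogarithmic degree, this collapse already occurs at the smallest nonzero local budget.

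The proof has two parts. Section 3 shows how to expose nearly all the randomness at every node while almost none of the classifier's variance comes from large steps. Section 4 turns this exposure into an attack that respects both budgets. Section 5 gives the matching classifiers.

**Related Work** Certificates under local budgets are known for PageRank models [2], GCNs [1, 3] and other message-passing networks [4]. They analyze a given model. Limits that apply to every model have been derived from concentration of measure [5, 6]. Those arguments go back to Marton's sequential coupling [7], which we also use. They control the total number of flips, so the order of our global budget is classical. Local resilience [8] studies per-node budgets for particular graph properties.

The logarithmic gain from symmetry originates with Kahn, Kalai and Linial [9]. Keller, Mossel and Sen [10] proved a $\sqrt{\log n}$ gain for $\ell_\infty$ enlargements of transitive sets in Gaussian space. Closest to our method, Eldan, Wigderson and Wu [11] steer low-influence functions on the uniform cube. They show that derivatives stay small while the coordinates are revealed in random order.

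These results do not cover sparse graphs. Talagrand's influence inequality for biased bits [12] carries a factor $\log(1/p)$, which cancels the gain once $p\le n^{-c}$. Global hypercontractivity [13] removes that factor under a globalness hypothesis, which graph properties need not satisfy. Our result needs no such hypothesis. To our knowledge, the sharp local budget and the matching theorem are new.

## 2 Preliminaries

A graph on $[n]$ is identified with its adjacency matrix $A$, indexed by unordered pairs $e$. The node features $X$ are fixed. Under the data distribution $\mu$, each pair $e$ is an edge independently with probability $p_e\le 1/2$. Put
$$d:=\max\Big\{1,\ \max_v\sum_{e\ni v}p_e\Big\},\qquad N:=\sum_e p_e\le nd/2 .$$

Let $\Gamma$ be a group of node permutations that preserves $(p_e)$ and $X$, and suppose that every orbit has at least $m\ge2$ nodes. "Invariant" means $\Gamma$-invariant, which includes every classifier that ignores the numbering of the nodes. For $G(n,p)$ without features, $m=n$. For a block model, $m$ is the smallest size of a class of nodes that share their block and their feature.

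Logarithms are natural. The letter $C$ denotes absolute constants that may change between occurrences, and subscripts indicate dependence on parameters.

### 2.1 Threat model, robust accuracy, and main result

Let $\mathcal A(A)$ be the set of graphs that differ from $A$ in at most $\delta_g$ pairs, with at most $\delta_l$ of them at any node. This is the threat model $\mathcal A^{1+2+3}$ of [1]. The *robust accuracy* of a classifier is the probability that it outputs the label $y$ of $A$ on all of $\mathcal A(A)$. It bounds the certified accuracy of every sound certificate.

**Theorem 1.** *(Proof in Appendix A.4) Let $0<\varepsilon\le1/3$, and let $\mathcal S$ be an invariant set of graphs with $\mu(\mathcal S)\ge\varepsilon$. Suppose that either*

*(a) $\delta_l\ge C\log\frac1\varepsilon\cdot\big(1+\sqrt{d/\log m}\big)$ and $\delta_g\ge C\big(\sqrt{N\log\frac1\varepsilon}+\log\frac1\varepsilon\big)$, or*

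*(b) $d\le c_\varepsilon\log m$, $\ \delta_l\ge1$ and $\delta_g\ge C_\varepsilon(1+\sqrt N)$,*

*for suitable positive constants $C,c_\varepsilon,C_\varepsilon$. Then $\mu\{A:\mathcal A(A)\cap\mathcal S\ne\emptyset\}\ge1-\varepsilon$.*

For example, suppose that the graphs of one class follow $\mu$, and let $\mathcal S$ be the set of misclassified graphs. An error rate of at least $\varepsilon$ then forces the robust accuracy on that class down to $\varepsilon$ or less. For general labels we have the following.

**Corollary 1.** *Assume (a) or (b), and let $y$ have any joint distribution with $A\sim\mu$. Every invariant classifier has robust accuracy at most $\max_j\mathbb P(y=j)+2\varepsilon$.*

For a mixture of such models, the corollary applies to each component. A robust classifier is then no better, up to $2\varepsilon$, than a predictor that is told the component and sees no edges.

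Theorem 1 also shows that the familiar concentration of the maximum degree extends to a whole class of graph parameters.

**Corollary 2.** *Let $F$ be an invariant function that changes by at most $1$ when a matching is flipped. Then*
$$\operatorname{Var}_\mu F\le C\,(1+d/\log m).$$
*If $F$ is integer-valued and $d\le c_\varepsilon\log m$, two consecutive values carry probability at least $1-2\varepsilon$.*

## 3 Exposing a Graph by Least Influence

Give each pair the *intensity* $\lambda_e:=-\log(1-p_e)\le\min\{2p_e,\log2\}$. Pairs with $p_e=0$ are ignored.

At step $t$, an *exposure scheme* uses its previous answers to choose a pair $e_t$ and a positive amount $\lambda_t$ of that pair's unspent intensity. It receives an answer $\omega_t\sim\mathrm{Ber}(q_t)$, where $q_t:=1-e^{-\lambda_t}\le\lambda_t$. After a bounded number of steps, all intensity is spent. The output graph consists of the pairs that received an answer $1$.

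The output has law $\mu$. Indeed, for any set $E$ of pairs,
$$\mathbf 1[\text{no answer }1\text{ on }E\text{ so far}]\cdot\exp(-\text{unspent intensity on }E)\tag{1}$$
is a martingale. Hence $E$ contains no edge with probability $\prod_{e\in E}(1-p_e)$, and these probabilities determine the law. The argument needs only that each answer is $\mathrm{Ber}(q_t)$ given the past, so the queries may also use side information.

For a function $f$ of the output graph, define the martingale $M_t$ and its *slopes* $a_t$ by
$$M_t:=\mathbb E[f\mid\omega_1,\dots,\omega_t],\qquad M_t-M_{t-1}=a_t(\omega_t-q_t).$$
The slope is known before the answer. Write $\sigma_t^2:=q_t(1-q_t)$.

We want to spend almost all the intensity at every node while the slopes are tiny. A random order is unsuitable. In a sparse graph, a triangle can single out three nodes early on, after which $f$ may depend heavily on their degrees. The remedy is to postpone influential queries, such as those that might close the triangle.

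### 3.1 One round of exposure

Let the pairs in a set $R$ carry independent bits $\omega_e$ with means $q_e$ and variances $\sigma_e^2>0$. Put $\chi_e:=(\omega_e-q_e)/\sigma_e$. Every function of the bits has an orthonormal expansion $h=\sum_{S\subseteq R}\hat h(S)\prod_{e\in S}\chi_e$, with $\|h\|^2=\sum_S\hat h(S)^2$. Let $\deg_S(v)$ count the pairs of $S$ that contain $v$, and define
$$\mathrm{Inf}_v(h):=\sum_S\deg_S(v)\,\hat h(S)^2,\qquad Q(h):=\sum_v\mathrm{Inf}_v(h)^2 .$$

---
**Algorithm 1:** Least-influence exposure of a polynomial $h$ of degree at most $k$, with target $x>0$

1. Set $w:=\max\{10,\sqrt{2k/x}\}$. Call $v$ *crowded* if $\sum_{e\in R,\,e\ni v}\sigma_e^2>x$.
2. **While** some node is crowded:
   - Query a pair $e\in R$ that minimizes $\theta_e:=\sigma_e^{-2}\sum_{S\ni e}w^{|S|}\hat h(S)^2$.
   - Substitute the answer into $h$, and remove $e$ from $R$.

---

**Lemma 1.** *(Proof in Appendix A.1) Let $k\ge1$ and $\tau>0$. Let $h'$ be the final polynomial, and let $\mathcal B$ be the event that some pair has $\theta_e>\tau/x$ when it is queried. Then*
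$$\mathbb P(\mathcal B)\le w^{2k}Q(h)/\tau^2,\qquad \mathbb E\big[Q(h')\mathbf 1_{\mathcal B^c}\big]\le w^{2k}\big(Q(h)+\tau\|h\|^2\big).$$

The bounds do not depend on how biased the bits are. A crowded node has many pairs that are at least as influential as the queried one. Its own influence therefore dominates the jump caused by a rare answer.

### 3.2 Combining the rounds

A single round with $k$ of order $\log m$ and $x$ of order $1$ would make $w^{2k}$ too large. We therefore lower $x$ and $k$ together. Fix parameters $\ell,u\ge1$ and put
$$x_i:=2d/256^{i},\qquad s_i:=64^i/u,\qquad k_i:=\lceil \ell u/16^{i}\rceil .$$
Initially all intensity is *active* and $h=f$. The *active bit* of an unqueried pair is the answer that spending its active intensity would return.

---
**Algorithm 2:** Two-phase exposure

1. **Phase 1.** For each $i=0,1,\dots$ with $256^i<u$:
   - Move a fraction $s_i$ of the active intensity of every unqueried pair to a reserve. The old active bit is the OR of the new one and an independent reserved bit.
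   - Replace $h$ by its conditional expectation given the new active bits, and delete its terms of degree above $k_i$.
   - Run Algorithm 1 on the active bits with $k=k_i$ and $x=x_{i+1}/4$.
2. **Phase 2.** Spend the remaining intensity of each pair in one query.

---

**Theorem 2.** *(Proof in Appendix A.2) There is an absolute constant $c_0>0$ with the following property. Let $f$ be invariant with values in $[0,1]$, and suppose that*
$$u=1\quad\text{or}\quad \ell u\log(2+\ell u/d)\le c_0\log m.\tag{2}$$
*Then Phase 2 spends intensity at most $D:=5d/u$ at every node. Moreover, with $\alpha:=e^{-\ell}/(u\sqrt d)$,*
$$\mathbb E\sum_{t\in\text{Phase 1}}\sigma_t^2a_t^2\,\mathbf 1[|a_t|>\alpha]\le17e^{-\ell}.\tag{3}$$

## 4 Attacking by Blocked Coupling

We prove a stronger statement than Theorem 1, in which the attacker reproduces an entire target distribution.

**Theorem 3.** *(Proof in Appendix A.3) Let $K\ge1$ and $0<\eta<1$, and let $\nu$ be an invariant distribution with $\nu\le e^K\mu$. There is a coupling of $A\sim\mu$ and $A'\sim\nu$ such that $A'\in\mathcal A(A)$ with probability at least $1-\eta$, for*
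$$\delta_l=C_\eta K\big(1+\sqrt{d/\log m}\big),\qquad \delta_g=C_\eta\big(\sqrt{KN}+K\big).$$
*If $d\le c_{K,\eta}\log m$ for a suitable $c_{K,\eta}>0$, the same holds with $\delta_l=1$.*

**Overview of the coupling.** Run Algorithm 2 on $f:=e^{-K}\,d\nu/d\mu$. Let $\mathbb P$ be the law of the answers, and put $\mathbb P^*:=e^Kf\cdot\mathbb P$. Under $\mathbb P^*$ the output has law $\nu$, and the conditional mean of $\omega_t$ is
$$q_t^*=q_t+\sigma_t^2a_t/M_{t-1}.$$
Given all the answers, *mark* each step independently with probability $\pi_t:=(1-M_{t-1}/M_t)_+$. Flipping the answer at a marked step removes exactly the excess probability of the outcome favored by $\mathbb P^*$. The resulting bit is therefore $\mathrm{Ber}(q_t)$ given the past. This is Marton's coupling [7].

Its flips need not form a matching, because even $\sqrt{nd}$ uniformly placed flips collide. We therefore *block* flips at nodes that have used their allowance. Small slopes ensure that any particular node is unlikely to be blocked, even given the whole target graph. As a result, blocking barely changes the distribution. In Phase 2, so little intensity remains that few marks can meet at one node.

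## 5 Tightness of the Budgets

Neither budget in Theorem 1 can be reduced by more than a factor depending on $\varepsilon$, even if the other is unlimited.

**Theorem 4.** *(Proof in Appendix A.5) Let $\mu=G(n,p)$ with $n\ge4$ even and $p\le1/2$, and let $0<\varepsilon\le1/3$. For a suitable $c'_\varepsilon>0$, suppose that*
$$\text{(i) }\ 1\le\delta_l\le c'_\varepsilon\sqrt{d/\log n}\qquad\text{or}\qquad\text{(ii) }\ 1\le\delta_g\le c'_\varepsilon\sqrt N .$$
*Then there are an invariant binary classifier, using no features, and a linear-time certificate such that each of the two classes is predicted and certified with probability at least $1/2-\varepsilon$.*

*If the nodes instead carry two equally frequent one-hot features, the classifier in case (i) can be a GCN of the form studied in [1], with two hidden ReLU units and average pooling.*

Taking this classifier as the labeling rule gives certified accuracy at least $1-2\varepsilon$. Above both thresholds, Corollary 1 limits every invariant classifier on the same task to $1/2+3\varepsilon$.

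**Conclusion** The critical local and global budgets for invariant classification of random graphs have orders $\sqrt{d/\log n}$ and $\sqrt{nd}$. Our constants are not optimized, so the theorems give no numerical bounds for small benchmark graphs. We prove that the attack exists, which suffices to limit every certificate, and make no claim about its running time.

## Broader Impact

The results identify robustness guarantees that no architecture or training method can provide in these models. They do not rule out robust separation of classes generated by well-separated models. In that setting, they show that robustness above the critical budgets requires a small ordinary error.

## References

[1] H. Jin, Z. Shi, A. Peruri, X. Zhang. Certified robustness of graph convolution networks for graph classification under topological attacks. NeurIPS, 2020.

[2] A. Bojchevski, S. Günnemann. Certifiable robustness to graph perturbations. NeurIPS, 2019.

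[3] D. Zügner, S. Günnemann. Certifiable robustness of graph convolutional networks under structure perturbations. KDD, 2020.

[4] C. Hojny, S. Zhang, J. Campos, R. Misener. Verifying message-passing neural networks via topology-based bounds tightening. ICML, 2024.

[5] S. Mahloujifar, D. Diochnos, M. Mahmoody. The curse of concentration in robust learning. AAAI, 2019.

[6] O. Etesami, S. Mahloujifar, M. Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. SODA, 2020.

[7] K. Marton. A simple proof of the blowing-up lemma. IEEE Trans. Inform. Theory, 1986.

[8] B. Sudakov, V. Vu. Local resilience of graphs. Random Structures & Algorithms, 2008.

[9] J. Kahn, G. Kalai, N. Linial. The influence of variables on Boolean functions. FOCS, 1988.

[10] N. Keller, E. Mossel, A. Sen. Geometric influences. Ann. Probab., 2012.

[11] R. Eldan, A. Wigderson, P. Wu. An optimal "it ain't over till it's over" theorem. arXiv:2208.03450.

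[12] M. Talagrand. On Russo's approximate zero-one law. Ann. Probab., 1994.

[13] P. Keevash, N. Lifshitz, E. Long, D. Minzer. Hypercontractivity for global functions and sharp thresholds. arXiv:1906.05568.

[14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[15] D. Burkholder. Distribution function inequalities for martingales. Ann. Probab., 1973.

# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 1

The one-step expansion below follows the inductive proof of Bonami's lemma [14, Ch. 9]. The choice of the query controls the term that would otherwise depend on the bias.

Define the seminorm $\|g\|_v^2:=\sum_Sw^{|S|}\deg_S(v)\hat g(S)^2$. For the current polynomial, put
$$I_v:=\|h\|_v^2=\sum_{e\in R,\,e\ni v}\theta_e\sigma_e^2 .$$
Suppose $e$ is queried, and let $\theta=\theta_e$. Write $h=h_0+\chi_eh_1$, where $h_0$ and $h_1$ do not involve $e$. With $L:=\|h_0\|_v^2$ and $B:=\|h_1\|_v^2$, we have
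$$I_v\ge L+wB,\qquad B\le k\theta\sigma_e^2/w .$$
After the query, the new value is $I_v'=L+2\chi_e\langle h_0,h_1\rangle_v+\chi_e^2B$. Since $\langle h_0,h_1\rangle_v^2\le LB$ and $\mathbb E\chi_e^4\le\sigma_e^{-2}$,
$$\mathbb E I_v'^2\le L^2+2LB+8LB+2B^2/\sigma_e^2\le L^2+wLB+wB\theta x .$$
The last step uses $w\ge10$ and $w^2\ge2k/x$. On the other hand, $I_v^2\ge(L+wB)I_v\ge L^2+wLB+wBI_v$. Therefore
$$\mathbb EI_v'^2-I_v^2\le wB(\theta x-I_v),\qquad \mathbb EI_v'-I_v\le-(w-1)B.\tag{4}$$

Because $\theta$ is minimal, every crowded node has $I_v\ge\theta x$. The set of crowded nodes only shrinks. By (4), $\Phi:=\sum_{v\text{ crowded}}I_v^2$ is a nonnegative supermartingale, and initially $\Phi\le w^{2k}Q(h)$. Some node is crowded at every query, so $\mathcal B$ forces $\Phi>\tau^2$ at some time. The maximal inequality gives the first claim.

Next, stop just before the first query with $\theta x>\tau$. By (4), the stopped process $\sum_v(I_v^2+2\tau I_v)$ is a supermartingale. Its initial value is at most $w^{2k}Q(h)+4\tau kw^k\|h\|^2$, and $4k\le w^k$. On $\mathcal B^c$ its final value is at least $Q(h')$. This gives the second claim. ∎

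### A.2 Proof of Theorem 2

If $u=1$, Phase 1 is empty and both claims are immediate. Assume $u>1$, and let $r\le u$ be the number of rounds.

**Remaining intensity.** A bit of intensity $\lambda\le\log2$ has variance $e^{-2\lambda}(e^\lambda-1)\ge\lambda/4$. Hence the active intensity at each node is at most $x_i$ after $i$ rounds. The intensity left for Phase 2 at a node is at most
$$\sum_{i<r}s_ix_i+x_r\le\frac{8d}{3u}+\frac{2d}u\le\frac{5d}u.$$

**Parameters.** Let $w_i$ be the weight in round $i$, and put
$$W_i:=w_i^{2k_i},\qquad\beta_i:=m^{-4^{-i}/2},\qquad\tau_i:=\beta_i^{1/3}.$$
For $i<r$ we have $k_i\le2\ell u/16^i$ and $w_i^2\le\max\{100,\ 2048\cdot16^i\ell u/d\}$. Thus (2) gives
$$\log(2W_i)\le C\ell u\,16^{-i}(i+1)\log(2+\ell u/d)\le Cc_04^{-i}\log m .$$
Also $4^i<u^{1/4}$, so $\log(1/\beta_i)\ge\ell u^{3/4}\log2/(2c_0)$. If $c_0$ is small enough, then for all $i<r$,
$$2W_i\le\beta_i^{-1/12},\qquad\tau_i\le\beta_i^{1/4}\le\frac{e^{-2\ell}}{2048u^3}.\tag{5}$$

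**Smoothing.** The conditional expectation in round $i$ maps the old $\chi_e$ to $\rho_e$ times the new $\chi_e$. If the old active intensity is $\lambda$, direct computation and convexity give
$$\rho_e^2=\frac{e^{(1-s_i)\lambda}-1}{e^\lambda-1}\le1-s_i.$$
So smoothing and truncation increase neither $Q(h)$ nor $\|h\|$. Queries preserve $\|h\|^2$ in expectation. Hence $\mathbb E\|h\|^2\le1$ at the start of every round.

**Influences stay small.** Let $h^{(i)}$ be the input to Algorithm 1 in round $i$. Call a query in that round *bad* if $\theta_e>4\tau_i/x_{i+1}$. Let $\mathcal G_i$ be the event that no query before round $i$ is bad. We claim that
$$\mathbb E\big[Q(h^{(i)})\mathbf 1_{\mathcal G_i}\big]\le\beta_i.$$
The influences of $h^{(0)}$ sum to at most $2k_0$ and are constant on orbits. Thus $Q(h^{(0)})\le4k_0^2/m\le W_0/m\le\beta_0$. This is the only place where the proof uses invariance. If the claim holds for $i$, then Lemma 1 and (5) bound the next expectation by
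$$W_i(\beta_i+\tau_i)\le2W_i\beta_i^{1/3}\le\beta_i^{1/4}=\beta_{i+1}.$$
This proves the claim.

By Lemma 1 again, the first bad query occurs in round $i$ with probability at most $W_i\beta_i/\tau_i^2\le\beta_i^{1/4}$. By (5), the probability of any bad query is at most $e^{-\ell}$. A query that is not bad satisfies $\theta_e\le512u\tau_i/d\le\alpha^2/4$.

**Comparison with $f$.** Let $g$ be the conditional expectation of $f$ given the answers so far and the current active bits. The functions $g$ and $h$ undergo the same smoothings and substitutions, but only $h$ is truncated. The part deleted in round $i$ has expected squared norm at most $(1-s_i)^{k_i}\le e^{-4^i\ell}$. Smoothing contracts $g-h$, and queries preserve its expected squared norm. At the end of Phase 1, the triangle inequality therefore gives
$$\big(\mathbb E\|g-h\|^2\big)^{1/2}\le\sum_ie^{-4^i\ell/2}\le2e^{-\ell/2}.$$

The constant coefficient of $g$ is $M_t$. The constant coefficient of $h$ is unaffected by smoothing and truncation, so it is a martingale throughout Phase 1. Its slope is $a_t'=\hat h(\{e_t\})/\sigma_t$, which satisfies $a_t'^2\le\theta_{e_t}$. Orthogonality of martingale increments yields
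$$\mathbb E\sum_{t\in\text{Phase 1}}\sigma_t^2(a_t-a_t')^2\le4e^{-\ell}.$$
Before the first bad query we have $|a_t'|\le\alpha/2$, so $|a_t|>\alpha$ implies $|a_t|\le2|a_t-a_t'|$. These steps contribute at most $16e^{-\ell}$ to (3).

Whether a query is bad is known before its answer, and $0\le M_t\le1$. The steps from the first bad query onward thus contribute at most the probability that such a query exists, which is at most $e^{-\ell}$. ∎

### A.3 Proof of Theorem 3

We obtain failure probability $7\eta$, which suffices after rescaling $\eta$. Extend $\mathbb P^*$ to include the marks. Put
$$\ell:=C_1K,\qquad\gamma:=\eta^2/K,\qquad\underline M:=\eta e^{-K},\qquad\zeta:=e^{K-\ell}/\eta,$$
where $C_1$ is sufficiently large in terms of $\eta$. In Step 5 we will choose a value $u$ satisfying (2), an integer $b\ge\sqrt d/u$, and a number $H\ge e^2$.

Let $\Delta_t:=|q_t^*-q_t|$, and let $\kappa_t$ be the relative entropy of $\mathrm{Ber}(q_t^*)$ with respect to $\mathrm{Ber}(q_t)$. The chain rule gives $\mathbb E^*\sum_t\kappa_t\le K$. We use the elementary bounds
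$$\kappa_t\le\Delta_t^2/\sigma_t^2,\qquad\Delta_t^2\le2\kappa_t\max\{q_t,q_t^*\},\qquad\Delta_t^2\le2\kappa_t\max\{1-q_t,1-q_t^*\}.\tag{6}$$
The first is the $\chi^2$ bound. The other two follow from Taylor's theorem, since binary relative entropy has second derivative $1/(a(1-a))$ in its first argument $a$.

On the favored outcome, $\pi_t$ equals $\Delta_t$ divided by that outcome's conditional probability under $\mathbb P^*$. Otherwise $\pi_t=0$. Hence
$$\mathbb E^*[\pi_t\mid\text{past}]=\Delta_t,\qquad\mathbb E^*[\pi_t^2\mid\text{past}]\le2\kappa_t.\tag{7}$$

**The blocking rule.** A step of Phase 1 with $M_{t-1}\ge\underline M$ is *gentle* if $|a_t|\le\alpha$ and *steep* otherwise. Let $\Lambda_v(t)$ be the sum of $\pi_s$ over the gentle steps $s\le t$ with $v\in e_s$.

Node $v$ is *saturated* at step $t$ if at least $b$ earlier gentle steps at $v$ were marked and $\Lambda_v(t-1)\le\gamma b$. A step of either phase is *blocked* if it is steep or has a saturated endpoint. Blocking is determined by the past.

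Set $z_t:=1-\omega_t$ at marked, unblocked steps and $z_t:=\omega_t$ at all other steps. Let $A'$ and $\tilde A$ be the graphs built from $(\omega_t)$ and $(z_t)$, respectively. Then $A'\sim\nu$, and the two graphs differ only on pairs that have a marked, unblocked step.

**Step 1: $\tilde A$ has almost the law $\mu$.** Define $\mathbb P^\circ$ by the same transition rules as $\mathbb P^*$, except that $\omega_t\sim\mathrm{Ber}(q_t)$ at blocked steps. If $M_t$ reaches $0$, make no further marks and draw all later answers from $\mathbb P$. Under $\mathbb P^\circ$, every $z_t$ is $\mathrm{Ber}(q_t)$ given the past, so $\tilde A\sim\mu$ by (1). The chain rule gives
$$\mathrm{KL}(\mathbb P^*\|\mathbb P^\circ)=\mathbb E^*\sum_t\kappa_t\mathbf 1[t\text{ blocked}].$$
By (6) and (3), the steep steps contribute at most
$$e^K\,\mathbb E\sum_{t\text{ steep}}\frac{\sigma_t^2a_t^2}{M_{t-1}}\le\frac{17e^{2K-\ell}}{\eta}\le\eta^2 .$$
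For the remaining blocked steps, condition on all the answers. This fixes $e_t$, $\kappa_t$ and $\Lambda_v(t-1)$. By Markov's inequality, each endpoint of $e_t$ is saturated with conditional probability at most $\gamma$. These steps therefore contribute at most $2\gamma K=2\eta^2$.

By Pinsker's inequality, the law of $\tilde A$ under $\mathbb P^*$ is within $2\eta$ of $\mu$ in total variation.

**Step 2: flips in Phase 1.** By optional stopping, $\mathbb P^*(\min_tM_t<\underline M)\le e^K\underline M=\eta$.

Put $\bar\alpha:=\alpha/\underline M=\zeta/(u\sqrt d)$. A gentle step has $\pi_t\le\bar\alpha$ and $\Delta_t\le\bar\alpha q_t$. Summing over the gentle steps at $v$, write the final value of $\Lambda_v$ as $\sum\Delta_t+Z_v$. The first term is at most
$$2d\bar\alpha\le2\zeta b\le\gamma b/2.$$
By (7), $Z_v$ is the final value of a martingale with increments bounded by $\bar\alpha\le\zeta$. Its predictable quadratic variation $V_v$ satisfies
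$$V_v\le2d\bar\alpha^2\le2\zeta^2,\qquad\sum_v\mathbb E^*V_v\le4K.$$

The Burkholder–Rosenthal inequality [15] states that a martingale started at $0$, with increments $\xi_t$ and predictable quadratic variation $V$, has fourth moment at most $C(\mathbb EV^2+\mathbb E\sum_t\xi_t^4)$. Therefore $\sum_v\mathbb E^*Z_v^4\le C\zeta^2K$, and
$$\mathbb P^*(\exists v:\ Z_v>\gamma/2)\le C\zeta^2K/\gamma^4\le\eta .$$
All these requirements on $C_1$ can be met uniformly in $K\ge1$.

Outside an event of probability $2\eta$, every step of Phase 1 is thus gentle or steep, and $\Lambda_v\le\gamma b$ at all times. A node that receives $b$ gentle marks is then blocked permanently, so it has at most $b$ flips in total. Every other node has at most $b-1$ flips in Phase 1. **If each node receives at most $b$ marks in Phase 2, each node has at most $2b-1$ flips.**

**Step 3: marks in Phase 2.** Call a step of Phase 2 *wild* if $q_t^*>Hq_t$ and *tame* otherwise. At a wild step,
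$$\kappa_t\ge q_t^*\log(q_t^*/q_t)-(q_t^*-q_t)\ge\Delta_t(\log H-1).$$
So the expected number of wild marks is at most $K/(\log H-1)$.

In the following sums, steps range over the tame steps at $v$. Let $n_v$ count their marks, and put $U_v:=\sum_t\Delta_t$ and $\Pi_v:=\sum_t\pi_t$. By (6), $\Delta_t^2\le2Hq_t\kappa_t$, and Theorem 2 gives $\sum_tq_t\le D$. Cauchy–Schwarz then yields $\sum_v\mathbb E^*U_v^2\le4HDK$.

Let $Y:=\sum_v\mathbb E^*[n_v(n_v-1)]$. The marks are independent given the answers, so (7) gives
$$Y=2\sum_v\mathbb E^*\sum_{s<t}\pi_s\pi_t=2\sum_v\mathbb E^*\sum_{s<t}\pi_s\Delta_t\le2\sum_v\mathbb E^*[\Pi_vU_v].$$
It also gives $\sum_v\mathbb E^*\Pi_v^2\le4K+Y$. Hence $Y^2\le16HDK(4K+Y)$, which implies
$$Y\le Y_0:=8K\big(2HD+\sqrt{HD}\big).$$
With probability at least $1-2\eta$, therefore,
$$\#\{\text{wild marks}\}\le\frac K{\eta(\log H-1)}\qquad\text{and}\qquad n_v(n_v-1)\le\frac{Y_0}\eta\ \text{ for all }v.\tag{8}$$

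**Step 4: the global budget.** By (6), $\Delta_t^2\le2\kappa_t(q_t+\Delta_t)$, so $\Delta_t\le\sqrt{2q_t\kappa_t}+2\kappa_t$. Since $\sum_tq_t\le2N$, the expected total number of marks is at most $2\sqrt{KN}+2K$. With probability at least $1-\eta$, there are at most $(2\sqrt{KN}+2K)/\eta$ marks.

**Step 5: choice of parameters.** For the general claim, take
$$H=e^2,\qquad u=\max\Big\{1,\ \ell^{-1}\min\{d,\tfrac12c_0\log m\}\Big\}.$$
If $u>1$, then $\ell u\le d$ and $\ell u\le\frac12c_0\log m$, so (2) holds. In all cases $D\le C_\eta K(1+d/\log m)$ and $\sqrt d/u\le\sqrt D$. By (8), an integer $b\le C_\eta K(1+\sqrt{d/\log m})$ meets all the requirements.

For the matching claim, take $H=\exp(2+K/\eta)$ and $b=1$. Choose $D\le1$, depending only on $K$ and $\eta$, so small that $Y_0<\eta$. Set $u=5d/D$, so that $b\ge\sqrt d/u$. Condition (2) becomes
$$d\cdot\frac{5\ell}D\log\Big(2+\frac{5\ell}D\Big)\le c_0\log m,$$
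which has the form $d\le c_{K,\eta}\log m$. Now (8) says that there is no wild mark and that $n_v\le1$ for all $v$. Each node therefore has at most $2b-1=1$ flip.

Finally, Step 1 lets us couple $\tilde A$ with $A\sim\mu$ so that they differ with probability at most $2\eta$. Steps 2–4 fail with total probability at most $5\eta$. ∎

### A.4 Proofs of Theorem 1 and its corollaries

**Theorem 1.** Put $K=\log(1/\varepsilon)\ge1$. Part (b) follows from Theorem 3 with $\nu=\mu(\cdot\mid\mathcal S)$ and $\eta=\varepsilon$.

For (a), let $\mathcal T:=\{A:\mathcal A(A)\cap\mathcal S=\emptyset\}$, which is invariant. Suppose $\mu(\mathcal T)>\varepsilon$. Apply Theorem 3 with $\eta=1/3$ to both $\mu(\cdot\mid\mathcal S)$ and $\mu(\cdot\mid\mathcal T)$. For large enough $C$, each of the two sets can be reached with budgets $(\delta_l/2,\delta_g/2)$ from a set of graphs of measure at least $2/3$. Some graph therefore reaches both. Combining its two perturbations gives an admissible attack from $\mathcal T$ into $\mathcal S$, a contradiction. ∎

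**Corollary 1.** Suppose some class $j$ is predicted with probability at least $\varepsilon$. Then all but an $\varepsilon$ fraction of the graphs can be moved to that prediction, so the robust accuracy is at most $\mathbb P(y=j)+\varepsilon$.

Otherwise, some union of classes is predicted with probability in $[\varepsilon,2\varepsilon]$. Apply Theorem 1 to this event and to its complement. The prediction is then robust with probability at most $2\varepsilon$. ∎

**Corollary 2.** By greedy edge coloring, a perturbation with local budget $\delta_l$ splits into at most $2\delta_l$ matchings. It therefore changes $F$ by at most $2\delta_l$.

Let $\bar F$ be a median and let $K\ge2$. Suppose $\mu(F\ge\bar F+t)\ge e^{-K}$. By Theorem 1(a), some graph with $F\le\bar F$ can be moved into this event, so $t\le CK(1+\sqrt{d/\log m})$. The lower tail is treated in the same way. Integrating the tails proves the variance bound.

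For the second claim, let $j$ be the least integer with $\mu(F\le j)\ge\varepsilon$. Theorem 1(b) gives $\mu(F\le j+1)\ge1-\varepsilon$, while $\mu(F<j)<\varepsilon$. ∎

### A.5 Proof of Theorem 4

In each case we find a statistic $F$, with median $\bar F$, that changes by at most some $\Delta$ under admissible attacks and satisfies $\mu(|F-\bar F|\le\Delta)\le\varepsilon$. The classifier is $\mathbf 1[F>\bar F]$, and the certificate checks that $|F-\bar F|>\Delta$. Each class is then predicted and certified with probability at least $1/2-\varepsilon$.

**Case (ii).** Let $F$ be the number of edges and $\Delta=\delta_g$. Its variance is at least $N/2$. The Berry–Esseen theorem bounds the required probability by $C(\delta_g+1)/\sqrt N\le\varepsilon$.

**Case (i).** The assumption makes $d/\log n$ as large as we wish. Color all the nodes red in the featureless version, and color one feature class red in the other. Let $r_v$ and $\bar r_v$ count the red and non-red nodes in the closed neighborhood of $v$. For $\xi\in[0,2]$, put
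$$\phi_v:=r_v-\xi\bar r_v,\qquad F:=\max_v\phi_v,\qquad\Delta:=2\delta_l .$$
It suffices to show that for every real $j$,
$$\mu\big(F\in[j,j+1)\big)\le C\sqrt{\log n/d}.\tag{9}$$

The number $B_v$ of red neighbors of $v$ is $\mathrm{Bin}(n',p)$ for some $n'$ with $d':=n'p\in[d/3,d]$. It is independent of $\bar r_v$. Put $T:=3\sqrt{d\log n}$, and call $v$ *typical* if $B_v\le d'+T$. By Chernoff's bound, all nodes are typical except with probability $n^{-2}$. For $i+1\le d'+2T$,
$$\frac{\mu(B_v=i+1)}{\mu(B_v=i)}=1-\frac{i+1-(n'+1)p}{(i+1)(1-p)}\ge1-\frac{12T}d .$$
So for $i\le d'+T$, each of the next $\lfloor d/(24T)\rfloor\le T$ values is at least half as likely as $i$. Conditioning on $\bar r_v$ gives
$$\mu\big(\phi_v\in[j,j+1),\ v\text{ typical}\big)\le C\sqrt{\log n/d}\ \mu(\phi_v\ge j+5).$$

Let $F_v$ be the maximum score in the graph with $v$ deleted. It is independent of the edges at $v$, and deleting $v$ changes every other score by at most $2$. Hence
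$$\mu\big(F\in[j,j+1)\big)\le n^{-2}+C\sqrt{\log n/d}\ \sum_v\mu(\phi_v\ge j+5,\ F_v<j+3).$$
The events in the sum are disjoint, because each makes $v$ the unique maximizer. This proves (9).

**Realization by a GCN.** With two feature classes, let $\xi$ be a median of $\max_vr_v/\bar r_v$. Chernoff's bound gives $\xi\le2$, and $0$ is then a median of $F$.

The model in [1] multiplies $X$ by the row-normalized matrix $\hat D^{-1}(A+I)$, where $\hat D$ is the degree matrix of $A+I$. Row $v$ of the product is $(r_v,\bar r_v)/(r_v+\bar r_v)$. Take the hidden weight vectors $(1,-\xi)$ and $(1,1)$. After ReLU and average pooling, the first unit is positive exactly when $F>0$, and the second equals $1$. There are finitely many graphs, so comparing the first unit with a sufficiently small positive multiple of the second computes $\mathbf 1[F>0]$. ∎
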